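# The Optimal Error of Non-Expansive Graph-Time Convolutional Autoencoders Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a graph-time convolutional autoencoder (GTConvAE) can reconstruct network time series when its spatial filter order and compression ratio are fixed and its time window is free. We prove that, for 1-Lipschitz encoders and decoders, no algorithm approximates the optimal error to within a certain absolute constant. The data are Gaussian and independent over time. The input is their covariance, with any number of features per node. The result uses filter order 11 and compression ratio 12. For linear encoders it holds on every fixed undirected graph with a sufficiently dense spectrum, such as a large grid. On large rings and hypercubes it also covers all nonlinear equivariant encoders of radius 11. Consequently, the window needed for near-optimal reconstruction has no computable bound. A second theorem gives uncomputability for arbitrarily large decoder Lipschitz constants, on disjoint unions of rings.

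## 1 Introduction

Autoencoders for network time series are used for compression, denoising and anomaly detection. Each task depends on how much of the signal survives the bottleneck. The GTConvAE of Sabbaqi, Taormina, Hanjalic and Isufi [1] builds this bottleneck from local graph-time filters [2] and downsampling along time only. Its authors prove stability to graph perturbations and observe that the downsampling rate and filter orders limit reconstruction. They select the window, rate and orders by grid search. This leaves a basic question: what is the smallest error a stable model of this kind can reach, and how long a window does it need?

Without locality, the linear problem has classical answers. Principal component analysis (PCA) gives the optimal linear autoencoder [3], and principal component filter banks extend it to time series [4]. Less is known under constraints. The work in [5] shows that principal component filter banks of finite order need not exist. The works in [6] and [7] design distributed and graph-filter compressors by iterative optimization.

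Impossibility results exist for related problems. The works in [8, 9] concern computing networks or optimizers from approximately given inputs. Linear and general network coding are undecidable [10, 11], and the recent preprint [12] proves that Gaussian network capacity is uncomputable. To our knowledge, no such result was known for the optimal error of a convolutional autoencoder on a fixed graph.

We make two contributions. First, we show that this error is uncomputable, with an absolute gap, for non-expansive models. This holds for linear encoders on every graph with a sufficiently dense spectrum, and for nonlinear encoders when the graph is also distance-transitive. Hence no computable formula can play the role of PCA for these classes. Second, we obtain uncomputability on unions of rings for arbitrarily large decoder gains.

The source of hardness is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [13, 14]. Temporal downsampling turns filter coefficients into matrices that grow with the window. We show that locality and non-expansiveness can force these matrices to form a quantum strategy for a prescribed game.

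Section 2 defines the models, Section 3 states the results, Section 4 derives consequences, and Section 5 concludes. The appendices contain the proofs of the two theorems.

## 2 Graph-Time Autoencoders

### 2.1 Network Time Series

Consider an undirected graph on $N$ nodes with a symmetric graph shift operator (GSO) $S$. We rescale $S$ affinely so that its extreme eigenvalues are $\pm1$, which does not change filter orders. The eigenprojector of an eigenvalue $\mu$ is $\Pi_\mu$.

Each node carries $d$ features. A window $X\in\mathbb R^N\otimes\mathbb R^d\otimes\mathbb R^T$ consists of $T$ independent snapshots with law $\mathcal N(0,\Sigma)$. The covariance is *graph stationary* if $\Sigma=\sum_\mu\Pi_\mu\otimes\Sigma_\mu$. The entries of $S$ and $\Sigma$ are real algebraic numbers, given exactly.

### 2.2 Encoder

An encoder $f$ maps $X$ to $mT$ numbers per node, so its compression ratio is $d/m$.

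**Linear GTConv encoders** of order $K$ are the matrices

$$E(S)=\sum_{j=0}^K S^j\otimes H_j,\qquad H_j\in\mathbb R^{mT\times dT},\tag{1}$$

with frequency response $E(\lambda)=\sum_j\lambda^jH_j$. Such an encoder is a bank of graph-time filters [2] with $mT$ output features, followed by temporal downsampling at rate $T$. In the terms of [1], it is a purely spatial layer followed by a purely temporal layer, with identity activations. We thus let each layer choose its own product graph.

**Local equivariant encoders** of radius $K$ are arbitrary maps that commute with the graph automorphisms and whose output at a node depends only on inputs within $K$ hops. They include every encoder of [1] whose spatial orders sum to at most $K$, whatever its width, depth and activations. They also allow shared recurrent or attention modules along time.

### 2.3 Decoder and Loss

A decoder $g$ is any map from the latent space to the signal space, and need not be local. A *linear GTConvAE* pairs (1) with its transpose, which is temporal upsampling followed by filtering on a cyclic temporal graph. The loss is

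$$\mathrm{NMSE}(f,g)=\frac{\mathbb E\|X-g(f(X))\|^2}{\mathbb E\|X\|^2}.\tag{2}$$

The *optimal error* of a class is the infimum of (2) over all windows $T$ and all models in the class.

## 3 Computability Analysis

### 3.1 Normalized models and dense spectra

**Definition 1.** *An autoencoder is non-expansive if $f$ and $g$ are 1-Lipschitz.*

The analysis in [1] normalizes each scalar filter. Definition 1 normalizes each module as a whole, so sensitivity cannot grow with width or depth.

**Definition 2.** *A GSO is $\theta$-dense if every point of $[-1,1]$ is within $\theta$ of an eigenvalue.*

For any $\theta>0$, this holds for the rescaled adjacency matrices of all sufficiently large paths, square grids, rings and hypercubes. Rings and hypercubes are also *distance-transitive*: they are connected, and automorphisms act transitively on the ordered node pairs at each distance.

### 3.2 Uncomputability result

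Our main theorem is proved in Appendix A.

**Theorem 1.** *There are absolute constants $c,\theta_0>0$ with the following property. Fix a $\theta$-dense GSO with $\theta\le\theta_0$. An algorithm maps every Turing machine to an integer $m$ and a graph stationary covariance with $d=12m$ features such that, at compression ratio 12:*

1. *If the machine halts, then for some window a non-expansive linear GTConvAE of order 11 has $\mathrm{NMSE}\le(242\theta)^2\le c/2$. Its error is zero if the spectrum is symmetric about zero.*
2. *If the machine does not halt, then for every window, every non-expansive autoencoder with a linear GTConv encoder of order 11 has $\mathrm{NMSE}\ge c$.*
3. *If $S$ is the rescaled adjacency matrix of a distance-transitive graph, then statement 2 holds for all local equivariant encoders of radius 11.*

*In particular, no algorithm approximates the optimal error of these classes to within $c/5$.*

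On a sufficiently large even ring, therefore, no algorithm can distinguish exact linear reconstruction from a constant loss for all these nonlinear models. The conclusion also applies to every class between the linear GTConvAEs and the class in statement 3.

The hard covariances occupy twelve graph frequencies and have rank $m$ at each. With unrestricted filter order, PCA at each frequency reconstructs them exactly with $T=1$. The difficulty comes from the order constraint. The theorem is a worst-case statement, and we have not estimated its constants.

### 3.3 Larger Lipschitz constants

The phenomenon is not confined to unit gain, as Appendix B shows.

**Theorem 2.** *There is an absolute constant $c'>0$ with the following property. Fix an integer $\nu\ge1$ and the graph formed by $\nu$ disjoint rings of 18 nodes. Consider 1-Lipschitz local equivariant encoders of radius 8 and compression ratio $8\nu$, with arbitrary $\sqrt\nu$-Lipschitz decoders. An algorithm maps every Turing machine to a covariance whose optimal error is zero if the machine halts and at least $c'$ otherwise.*

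Here the data are correlated across the rings, and the decoder sees all of them.

## 4 Consequences

Fix a graph and a class of models covered by Theorem 1.

### 4.1 Window length

**Corollary 1.** *For every computable function $\varphi$, some covariance from statement 1 has $\mathrm{NMSE}\ge c$ for all models in the class with $T\le\varphi(d)$.*

*Proof.* Appendix A shows that error below $c$ at window $T$ gives a $T$-dimensional strategy of value above $1/2$ for the machine's game. Such strategies exist only for halting machines. For fixed $T$, their existence is decidable by real quantifier elimination. If the corollary failed, checking all $T\le\varphi(d)$ would decide halting. ∎

Thus no computable range for a search over windows is always sufficient, although the data have no temporal correlation.

### 4.2 Denoising and stability

Adding input noise of relative root mean square size $\rho$ changes $\sqrt{\mathrm{NMSE}}$ by at most $\rho$. With $\rho=\sqrt c/10$ a gap remains, so the optimal denoising error is uncomputable at a fixed finite signal-to-noise ratio.

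Likewise, suppose the two Lipschitz constants have product at most $1+\rho$. Rescaling the latent and dividing the output by $1+\rho$ gives a non-expansive model. Hence the lower bound $\sqrt{\mathrm{NMSE}}\ge\sqrt c-\rho$ still holds in the non-halting case.

The response constructed for statement 1 has norm at most one on all of $[-1,1]$, so its coefficients are bounded by an absolute constant. It follows that $\|E(\hat S)-E(S)\|=O(\|\hat S-S\|)$ whenever $\|\hat S\|\le2$. Requiring this stability to graph perturbations therefore leaves Theorem 1 unchanged.

## 5 Conclusion

For the non-expansive classes above, neither the best reconstruction error nor a sufficient time window can be computed from the data distribution. Temporal downsampling introduces matrix variables of unbounded size, and local graph filtering can impose an undecidable system of relations on them. Nonlinear encoders on general graphs and large Lipschitz constants on connected graphs remain open.

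## A Uncomputability proof

The argument has four steps. We turn a game into matrix equations, compress these into relations among five matrices, encode the relations in a filter, and pass to autoencoders.

All implied constants are absolute. A matrix defined without reference to $T$ acts as its tensor product with $I_T$. For square matrices, $\tau$ is the normalized trace, $|Z|^2=\tau(Z^*Z)$, and $\operatorname{Sym}Z=(Z+Z^\top)/2$. Any orthogonal polar factor of $Z$ is a nearest orthogonal matrix to $Z$ in Frobenius norm. A *PVM* is a family of orthogonal projections summing to $I$.

A *game* has finitely many questions $x$, finite answer sets $\mathcal A_x$, a rational distribution $\pi$ on pairs $e=(x,y)$, and accepted sets $\mathcal A_e\subseteq\mathcal A_x\times\mathcal A_y$. A *strategy of dimension $T$* assigns a PVM $(M_x^a)_a$ on $\mathbb C^T$ to each question. Its value is

$$\mathbb E_{e\sim\pi}\sum_{(a,b)\in\mathcal A_e}\tau(M_x^aM_y^b).$$

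We call it *perfect* if its value is one and $M_x^a$ commutes with $M_y^b$ whenever $\pi(x,y)>0$.

**Lemma 1** ([14, Theorem 1.1], following [13]). *An algorithm maps each Turing machine to a game. If the machine halts, the game has a perfect strategy. Otherwise every strategy has value at most $1/2$.*

**Lemma 2** ([15]). *If $Y_i\succeq0$, $\sum_iY_i=I$ and $\sum_i|Y_i|^2\ge1-\epsilon$, then some PVM $(M_i)$ on the same space satisfies $\sum_i|Y_i-M_i|^2\le9\epsilon$.*

**Lemma 3** (Kazhdan; see [16]). *Let $\gamma_1,\dots,\gamma_6$ be the elementary generators of $SL_3(\mathbb Z)$. In every orthogonal representation $\varrho$, each vector $v$ is within $O(\max_a\|\varrho(\gamma_a)v-v\|)$ of a fixed vector.*

The next lemma is the standard near-equality argument for the Gaussian Poincaré inequality.

**Lemma 4.** *Let $X=B\xi$ with $\xi$ standard Gaussian, let $f$ be Lipschitz, and put $h(\xi)=f(B\xi)$. Suppose that $\mathbb E\|\nabla h\|_F^2\le\|B\|_F^2$ and that a 1-Lipschitz decoder gives NMSE $\epsilon\le1$. Let $E$ be a limit point of $\mathbb E\nabla f(X+\sigma\zeta)$ as $\sigma\downarrow0$, where $\zeta$ is an independent standard Gaussian. Then*

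$$\mathbb E\|h-\mathbb Eh-EB\xi\|^2\le2\sqrt\epsilon\,\|B\|_F^2,\qquad \|EB\|_F^2\ge(1-4\sqrt\epsilon)\|B\|_F^2.\tag{3}$$

*Proof.* Gaussian integration by parts gives $\mathbb E[f(X+\sigma\zeta)\xi^\top]=\mathbb E[\nabla f(X+\sigma\zeta)]B$. Hence $EB\xi$ is the degree-one Hermite component of $h$.

Let $v_j$ be the squared norm of the degree-$j$ component. Then $\sum_jjv_j=\mathbb E\|\nabla h\|_F^2\le\|B\|_F^2$. A 1-Lipschitz map cannot increase total variance, so

$$\sum_{j\ge1}v_j\ge\operatorname{Var}g(h)\ge(1-\sqrt\epsilon)^2\|B\|_F^2.$$

Subtracting gives $\sum_{j\ge2}v_j\le2\sqrt\epsilon\|B\|_F^2$, and both claims follow. ∎

### From games to matrix equations

This step uses Håstad's long code and Fourier decoding [17]; see [18] for a quantum version.

Introduce real orthogonal $T\times T$ unknowns $F_x(w)$ for $w\in\{\pm1\}^{\mathcal A_x}$ and $F_e(z)$ for $z\in\{\pm1\}^{\mathcal A_e}$. For $e=(x,y)$, lift sign vectors $t$ on $\mathcal A_x$ and $u$ on $\mathcal A_y$ to $\mathcal A_e$ by $\bar t_{(a,b)}=t_a$ and $\bar u_{(a,b)}=u_b$. Draw $e\sim\pi$ and then one of three equations with equal probability:

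$$F_e(z)+F_e(z')+F_e(-z'')+F_e(-z''')=0,\tag{4}$$

$$F_e(z)^\top F_x(w)=F_e(z\bar t)^\top F_x(wt),\qquad F_e(z)^\top F_y(v)=F_e(z\bar u)^\top F_y(vu).\tag{5}$$

The vectors $z,z',w,t,v,u$ are independent and uniform, and their products are entrywise. The pair $(z'',z''')$ arises from $(z,z')$ by swapping each coordinate independently with probability $1/2$.

**Lemma 5.** *A perfect strategy gives an exact solution of these equations. If orthogonal $T\times T$ matrices violate them by at most $\eta$ in root mean square, measured in $|\cdot|$, then some strategy of dimension $T$ has value $1-O(\eta)$.*

*Proof.* Make a perfect strategy real by doubling its dimension. The products $M_x^aM_y^b$ vanish on rejected pairs and form a PVM indexed by $\mathcal A_e$. Set

$$F_x(w)=\sum_aw_aM_x^a,\qquad F_e(z)=\sum_{(a,b)\in\mathcal A_e}z_{(a,b)}M_x^aM_y^b.$$

Linearity in $z$ gives (4). The identities $F_e(z\bar t)=F_x(t)F_e(z)$ and $F_x(wt)=F_x(t)F_x(w)$, with their analogues for $y$, give (5).

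Conversely, expand $F_e(z)=\sum_J\hat F_e(J)\chi_J(z)$ in Walsh characters, and likewise $F_x$. Multiplying all four arguments in (4) by a common sign vector preserves their law, so different characters contribute orthogonally to the squared violation. The weight of $|\hat F_e(J)|^2$ is 16 for $J=\emptyset$ and $4+8(-1/2)^{|J|}$ otherwise. This is at least 3 unless $|J|=1$. Parseval's identity gives

$$\mathbb E_e\sum_{|J|=1}|\hat F_e(J)|^2\ge1-\eta^2.\tag{6}$$

The matrices $Y_x^J=\hat F_x(J)\hat F_x(J)^\top$ are positive semidefinite and sum to $I$. Put

$$Y_x(t)=\mathbb E_wF_x(wt)F_x(w)^\top=\sum_J\chi_J(t)Y_x^J.$$

The violation of the first equation in (5) equals $|F_e(z\bar t)F_e(z)^\top-F_x(wt)F_x(w)^\top|$. Its mean square over $w$ is

$$|F_e(z\bar t)F_e(z)^\top-Y_x(t)|^2+\big(1-|Y_x(t)|^2\big).$$

Both terms are nonnegative, so both have mean $O(\eta^2)$. Since $\mathbb E_t|Y_x(t)|^2=\sum_J|Y_x^J|^2$, Lemma 2 provides a PVM $(M_x^J)_J$ for each $x$ such that the unitaries $V_x(t)=\sum_J\chi_J(t)M_x^J$ satisfy $\mathbb E|V_x(t)-Y_x(t)|^2=O(\eta^2)$. The same bounds hold at the endpoint $y$. Applying them successively gives

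$$\mathbb E\,|F_e(z\bar t\bar u)-V_x(t)V_y(u)F_e(z)|^2=O(\eta^2).$$

Compare the Fourier coefficients of the characters $z_{(a,b)}t_au_b$. Bessel's inequality and (6) yield

$$\mathbb E_e\sum_{(a,b)\in\mathcal A_e}\big|M_x^{\{a\}}M_y^{\{b\}}\hat F_e(\{(a,b)\})\big|^2\ge1-O(\eta).$$

Each $\hat F_e(J)$ is a contraction, so each term is at most $\tau(M_x^{\{a\}}M_y^{\{b\}})$. Merging all non-singleton outcomes into an arbitrary answer gives the strategy. ∎

### Reduction to five matrices

A *gluing system* specifies, for $k\in\{1,2,3\}$ and $l\in\{4,5\}$, matrices $A_{kl},A_{lk}$ with $m$ rows and the same number of orthonormal columns. We write $k\sim l$ and $l\sim k$ for these six pairs. A solution of size $T$ consists of orthogonal $mT\times mT$ matrices $U_1,\dots,U_5$ with

$$U_kA_{kl}=U_lA_{lk}\qquad(k\sim l).\tag{7}$$

The *defect* of five orthogonal matrices is the largest Frobenius error in (7), divided by $\sqrt{mT}$.

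**Lemma 6.** *An algorithm maps each game to a gluing system. A perfect strategy gives a solution. Defect $\eta$ at size $T$ gives a strategy of dimension $T$ and value $1-O(\eta)$.*

*Proof.* A *test* on $\mathbb R^n$ is a pair $(P,Q)$ of matrices, each with orthonormal columns, having at most $n$ columns in total. A matrix $U$ *passes* it if $Q^\top UP=0$.

*One test for all equations.* List the equations (4)–(5) with multiplicities proportional to their probabilities. Give each listed equation six coordinates: four slots labelled by its unknowns, and a spare pair. Let $n$ be the total number of coordinates.

Let $\Gamma$ be the group generated by permutations of equally labelled slots, sign changes of single slots, and sign changes of whole spare pairs. An $nT\times nT$ matrix commutes with $\Gamma$ exactly when it is block diagonal, with equal $T\times T$ blocks on equally labelled slots and a $2T\times2T$ block on each spare pair. Write its blocks for one equation as $F_1,\dots,F_4,Z$.

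For (4), use $P=Q=\frac12(1,1,1,1,0,0)^\top$, which tests $\sum_iF_i=0$. For an equation $F_1^\top F_2=F_3^\top F_4$ from (5), use

$$Q^\top=\tfrac12\begin{pmatrix}1&1&0&0&\sqrt2&0\\0&0&1&1&0&\sqrt2\end{pmatrix},\qquad P^\top=\tfrac1{\sqrt3}\begin{pmatrix}1&0&1&0&-1&0\\0&1&0&-1&0&-1\end{pmatrix}.$$

This tests

$$L:=\begin{pmatrix}F_1&F_2\\F_3&-F_4\end{pmatrix}=\sqrt2\,Z.$$

For orthogonal $F_i$, the matrix $L^\top L$ has diagonal blocks $2I$ and upper off-diagonal block $F_1^\top F_2-F_3^\top F_4$. So the equation holds exactly when $L/\sqrt2$ is orthogonal. Moreover, its Frobenius error is $O(\|L-\sqrt2Z\|_F)$ for any orthogonal $Z$. Let $(P_0,Q_0)$ be the direct sum of these tests.

*Seven generators.* We enforce commutation with $\Gamma$ through a quantum expander built from an irreducible representation, as in [19]. Choose a prime $p$ with $b=p^2+p\ge|\Gamma|$. The group $SL_3(\mathbb Z)$ acts 2-transitively on the projective plane over $\mathbb F_p$. Hence only scalars commute with its representation $\varrho$ on the $b$-dimensional space of zero-sum functions. On $\mathcal H=\mathbb R^b\otimes\mathbb R^n$, put

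$$G_a=\varrho(\gamma_a)\otimes I_n\quad(a\le6),\qquad G_7=\operatorname{diag}(g_1,\dots,g_b),$$

where the $g_i\in\Gamma$ list every element at least $b/(2|\Gamma|)$ times.

*Three tests.* Following the idea that three projections generate a matrix algebra [20], work on $(\mathbb R^{15}\oplus\mathbb R^{15})\otimes\mathcal H$, of dimension $m=30bn$. Let $\Lambda=\operatorname{diag}(1,\dots,15)$. The columns of $P_1$ span $\{(v,0)\}\otimes\mathcal H$, and those of $P_2$ span $\{(v,\Lambda v)\}\otimes\mathcal H$. The columns of $Q_1,Q_2$ span the respective orthogonal complements. The third test is the direct sum of:

- the test whose $P$ spans $\mathbf 1\otimes\mathcal H$ and whose $Q$ spans its complement, on the first 15 copies of $\mathcal H$;
- the tests $P=2^{-1/2}\binom{I}{G_a}$, $Q=2^{-1/2}\binom{I}{-G_a}$ for $a\le7$, on the next seven pairs of copies;
- the test $(I_b\otimes P_0,I_b\otimes Q_0)$, on the last copy.

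An exact solution of (4)–(5) gives an orthogonal $F$ that commutes with $\Gamma$ and passes $(P_0,Q_0)$. Then $U=I_{30b}\otimes F$ passes all three tests.

Conversely, let $U$ be orthogonal with $\|Q_k^\top UP_k\|_F=O(\eta)\sqrt{mT}$ for $k=1,2,3$. For $k=1,2$, orthogonality gives $\|[P_kP_k^\top,U]\|_F^2=2\|Q_k^\top UP_k\|_F^2$.

A $30\times30$ matrix commuting with the two underlying projections has the form $Z_1\oplus Z_2$, with $Z_2\Lambda=\Lambda Z_1$ and $Z_1\Lambda=\Lambda Z_2$. Thus $Z_1$ commutes with $\Lambda^2$, so $Z_1=Z_2$ is diagonal. If it also passes the first part of the third test, it is scalar. These are fixed linear conditions on a fixed space, so their residual bounds the distance to the scalars up to an absolute factor. Applying this to each $30\times30$ slice of $U$ gives $|U-I_{30}\otimes U'|=O(\eta)$ for some $U'$.

The second part of the third test now gives $|U'-G_a^\top U'G_a|=O(\eta)$. Lemma 3, applied to conjugation, gives $|U'-I_b\otimes F|=O(\eta)$ for some $F$. The bound for $G_7$ then implies

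$$\mathbb E_{g\in\Gamma}|g^\top Fg-F|^2=O(\eta^2).$$

Replace $F$ by its average over these conjugates, at cost $O(\eta)$. Since $I_{30b}\otimes F$ is within $O(\eta)$ of the orthogonal matrix $U$, we may also replace its blocks by polar factors at cost $O(\eta)$, keeping equal blocks equal. The last part of the third test gives $\|Q_0^\top FP_0\|_F^2=O(\eta^2)nT$. There are $n/6$ listed equations, so their root mean square violation is $O(\eta)$, and Lemma 5 applies.

*Gluing.* For $k\le3$, put $A_{4k}=Q_k$ and $A_{5k}=P_k$. Let $A_{k4},A_{k5}$ consist of disjoint sets of columns of $I_m$, of the matching sizes. If $U$ passes all tests, take $U_4=I$ and $U_5=U$, and complete the orthonormal columns $[Q_k,UP_k]$ to $U_k$. Conversely, $A_{k4}^\top A_{k5}=0$, so defect $\eta$ implies $\|Q_k^\top U_4^\top U_5P_k\|_F\le2\eta\sqrt{mT}$. Apply the preceding argument to $U=U_4^\top U_5$. ∎

### Filter construction

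A response bounded by one must be flat wherever it reaches one inside the interval. We arrange for this flatness to express (7). The construction is a matrix-valued perturbation of Fejér's interpolation at the Legendre–Lobatto points [21].

Given $0<\lambda_1<\dots<\lambda_5<\lambda_6=1$, put $\lambda_{-k}=-\lambda_k$. Let $\ell_i$ be the Lagrange polynomials of these twelve points, and set

$$\omega_i=\prod_{j\ne i}(\lambda_i-\lambda_j),\qquad \alpha_i=\omega_i^{-2}\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}.$$

Then $\omega_{-k}^2=\omega_k^2$, $\alpha_{-k}=-\alpha_k$, and

$$\ell_i'(\lambda_i)=\omega_i^2\alpha_i,\qquad \ell_j'(\lambda_i)=\frac{\omega_i}{\omega_j(\lambda_i-\lambda_j)}\quad(j\ne i).\tag{8}$$

Let $x_{\pm1},\dots,x_{\pm5}$ be the ten zeros of the derivative of the Legendre polynomial of degree 11, with $x_k=-x_{-k}>0$ increasing in $k$. The Legendre equation gives $\sum_{j\ne k}(x_k-x_j)^{-1}=2x_k/(1-x_k^2)$. For $\lambda_k=sx_k$ with $0<s<1$, therefore,

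$$\omega_k^2\alpha_k=\frac{2x_k}{s(1-x_k^2)}-\frac{2sx_k}{1-s^2x_k^2}\qquad(1\le k\le5).$$

This is positive and tends to zero as $s\uparrow1$. Fix $s$ so close to one that

$$\alpha_j>0,\qquad 2|\omega_k\omega_l|\,\alpha_j<\tfrac15\qquad(1\le j,k,l\le5).\tag{9}$$

Call $\lambda_1,\dots,\lambda_5$ *admissible* if they lie in a fixed compact neighborhood of this choice, small enough that (9) and the strict ordering persist. All constants below are uniform on this neighborhood.

**Lemma 7.** *From a gluing system and admissible algebraic points, one can compute matrices $C_i\in\mathbb R^{m\times12m}$, $i=\pm1,\dots,\pm6$, with $C_iC_i^\top=I$ and the following properties.*

*(a) A solution of size $T$ gives a matrix polynomial $E$ of degree at most 11 with $\|E(\lambda)\|\le1$ on $[-1,1]$ and $E(\lambda_i)=U_iC_i$ for orthogonal $U_i$.*

*(b) Suppose an $mT\times12mT$ polynomial of degree at most 11 has $\|E(\lambda)\|\le1$ on $[-1,1]$ and $\|E(\lambda_i)C_i^\top\|_F^2\ge(1-\gamma)mT$ for all $i$. Then defect $O(\gamma^{1/4})$ is attainable at size $T$.*

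*Proof.* Let $\beta=\frac14\min_{1\le k\le5}\alpha_k$. For $1\le k,l\le5$, define

$$W_{kk}=\alpha_kI-\beta\sum_{l\sim k}A_{kl}A_{kl}^\top,\qquad W_{kl}=\beta A_{kl}A_{lk}^\top\quad(k\sim l),$$

and let the other $W_{kl}$ vanish. Each index has at most three neighbors, so $W_{kk}\succeq\beta I$. Prescribe a symmetric Gram matrix by

$$C_iC_i^\top=I,\qquad C_kC_{-l}^\top=-\omega_k\omega_{-l}(\lambda_k+\lambda_l)W_{kl},$$

with all blocks other than these and their transposes equal to zero. By (9), each block row has at most five nonzero off-diagonal blocks, each of norm below $1/5$. The matrix is thus positive definite. Take the $C_i$ to be the block rows of its square root.

For any orthogonal $U_i$, put $E^\circ(\lambda)=\sum_i\ell_i(\lambda)U_iC_i$ and $\Delta_i=\omega_i^{-2}\operatorname{Sym}\big(E^{\circ\prime}(\lambda_i)E^\circ(\lambda_i)^\top\big)$. For $1\le k\le5$, equation (8) gives

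$$\Delta_k=\alpha_kI-\sum_l\operatorname{Sym}(U_kW_{kl}U_{-l}^\top),\qquad \Delta_{-k}=-\alpha_kI+\sum_l\operatorname{Sym}(U_{-k}W_{kl}U_l^\top).\tag{10}$$

(a) Extend a solution by $U_{-k}=U_k$ and $U_{\pm6}=I$. By (7), $\sum_lU_kW_{kl}U_l^\top=\alpha_kI$, so both expressions in (10) vanish. The polynomial $I-E^\circ E^{\circ\top}$ has degree at most 22. It vanishes at $\pm1$ and doubly at the ten interior points. If $H_{11}$ is the coefficient of $\lambda^{11}$ in $E^\circ$, comparing leading coefficients gives

$$I-E^\circ(\lambda)E^\circ(\lambda)^\top=(1-\lambda^2)\prod_{k=1}^5(\lambda^2-\lambda_k^2)^2\,H_{11}H_{11}^\top.$$

This is positive semidefinite on $[-1,1]$, so $E=E^\circ$ has the required properties.

(b) We may assume that $\gamma$ is small. Let $U_i$ be a polar factor of $E(\lambda_i)C_i^\top$. The singular values of this product lie in $[0,1]$, so they sum to at least $(1-\gamma)mT$. Hence

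$$\|E(\lambda_i)-U_iC_i\|_F^2\le2\gamma mT.$$

By interpolation, $E-E^\circ$ and its derivative have Frobenius norm $O(\sqrt{\gamma mT})$ on $[-1,1]$.

The polynomial $\phi(\lambda)=\|E(\lambda)\|_F^2/(mT)$ has degree at most 22 and lies in $[0,1]$ there, so $\phi''=O(1)$. At the interior points, $\phi(\lambda_k)\ge1-\gamma$. Taylor's formula with steps $\pm\sqrt\gamma$ gives $\phi'(\lambda_k)=O(\sqrt\gamma)$. Therefore $\operatorname{tr}\Delta_k=O(\sqrt\gamma)mT$.

On the other hand, (10) and the definition of $W_{kk}$ give

$$\sum_{k=1}^5\operatorname{tr}\Delta_k=\frac12\sum_{k=1}^5\|(U_k-U_{-k})W_{kk}^{1/2}\|_F^2+\frac\beta2\sum_{k=1}^5\sum_{l\sim k}\|U_kA_{kl}-U_{-l}A_{lk}\|_F^2.$$

Since $W_{kk}\succeq\beta I$, the matrices $U_1,\dots,U_5$ have defect $O(\gamma^{1/4})$. ∎

### GTConvAE uncomputability

Given a machine, apply Lemmas 1 and 6. If $\theta_0$ is small, we can choose admissible $\lambda_1,\dots,\lambda_5$ among the eigenvalues of $S$. Let $\mu_i$ be an eigenvalue nearest to $\lambda_i$. These twelve eigenvalues are distinct, and they equal the $\lambda_i$ when the spectrum is symmetric. With the $C_i$ of Lemma 7, put

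$$B=\sum_i(\operatorname{rank}\Pi_{\mu_i})^{-1/2}\,\Pi_{\mu_i}\otimes C_i^\top,\qquad \Sigma=BB^\top.$$

This covariance is graph stationary. A window is $X=B\xi$, with energy $12mT$.

We use Markov's inequality, $\max\|E'\|\le121\max\|E\|$ on $[-1,1]$ for degree at most 11. The matrix version follows by applying the scalar one to $u^\top E(\lambda)v$.

*Upper bound.* If the machine halts, take $E$ from Lemma 7(a). The pair $E(S),E(S)^\top$ is non-expansive, and

$$\mathrm{NMSE}=\frac1{12mT}\sum_i\big\|(I-E(\mu_i)^\top E(\mu_i))C_i^\top\big\|_F^2.$$

Each term vanishes if $\mu_i$ is replaced by $\lambda_i$. This replacement changes $E^\top E$ by at most $242\theta$ in operator norm, which gives the error claimed in statement 1.

*Lower bound.* Suppose a model from statement 2 or 3 has error $\epsilon\le1$ at window $T$. Since $f$ is 1-Lipschitz, $\|\nabla h\|_F\le\|B\|_F$. Lemma 4 applies and gives a contraction $E$.

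In statement 2, $E$ is the encoder itself. In statement 3, its blocks vanish between nodes more than 11 hops apart. It also commutes with the automorphisms, because $f$ is equivariant and the data law is invariant. By distance-transitivity its blocks depend only on distance. The distance-$j$ matrix of such a graph is a polynomial of degree $j$ in the adjacency matrix [22]. Thus $E$ has the form (1) with $K=11$ in both cases.

We have $\|E(\mu)\|\le1$ at every eigenvalue. By (3), it follows that

$$\|E(\mu_i)C_i^\top\|_F^2\ge(1-48\sqrt\epsilon)mT\qquad\text{for every }i.$$

Density and Markov's inequality give $\max_{[-1,1]}\|E\|\le(1-121\theta)^{-1}$. Hence $(1-121\theta)E$ satisfies Lemma 7(b) with $\gamma=O(\sqrt\epsilon+\theta)$. Lemma 6 now gives a strategy of dimension $T$ and value

$$1-O\big((\sqrt\epsilon+\theta)^{1/4}\big).$$

Choose $c$ and $\theta_0$ so that this exceeds $1/2$ whenever $\epsilon<c$ and $\theta\le\theta_0$. Then decrease $\theta_0$ until $(242\theta_0)^2\le c/2$. By Lemma 1, error below $c$ is possible only if the machine halts. This proves Theorem 1. ∎

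## B Proof for larger Lipschitz constants

**One ring.** The ring of 18 nodes has eigenvalues $\pm\cos((k-1)\pi/9)$ for $1\le k\le5$. Denote their projectors by $\Pi_{\pm k}$. The entry of $\Pi_{\pm k}$ between antipodal nodes is $\pm w_k/18$, where $w_k=(-1)^{k-1}\operatorname{rank}\Pi_k$.

The six relations from Lemma 6 have at most $3m$ columns in total. Padding with zeros, write them as $\sum_kU_kR_k=0$, where $R_k\in\mathbb R^{m\times3m}$ and $\|R_k\|\le\sqrt3$. Put

$$Z_k=\Big(I-\frac{R_kR_k^\top}{4w_k^2}\Big)^{1/2}\succeq\tfrac12I,\qquad C_{\pm k}=\Big[\pm\frac{R_k}{2w_k},\,0,\dots,Z_k,\dots,0\Big]\in\mathbb R^{m\times8m},$$

with $Z_k$ in the $k$th of five trailing blocks. Then $C_iC_i^\top=I$, and $B=\sum_i\Pi_i\otimes C_i^\top$ is an isometry. For orthogonal $U_i$, the antipodal block of $E^\circ=\sum_i\Pi_i\otimes U_iC_i$ is

$$\frac1{18}\Big[\tfrac12\sum_k(U_k+U_{-k})R_k,\ \ w_1(U_1-U_{-1})Z_1,\ \dots,\ w_5(U_5-U_{-5})Z_5\Big].\tag{11}$$

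A solution of (7), extended by $U_{-k}=U_k$, makes this block zero. Then $E^\circ$ is a linear GTConv encoder of order 8 with $E^{\circ\top}E^\circ=BB^\top$. Conversely, if (11) has Frobenius norm at most $\eta\sqrt{mT}$, the defect is $O(\eta)$.

**Several rings.** Let $X^{(1)},\dots,X^{(\nu)}$ be independent windows with snapshot covariance $BB^\top$. Give ring $j$ the features $\nu^{-1/2}(X^{(j)},\dots,X^{(j+\nu-1)})$, with indices modulo $\nu$. The map $J$ from the $\nu$ windows to these data is an isometry, and the compression ratio is $8\nu$.

If the machine halts, each ring applies $E^\circ$ to its first feature block. The decoder $\sqrt\nu\,J\bigoplus_jE^{\circ\top}$ has norm $\sqrt\nu$ and reconstructs exactly.

Conversely, let $(f,g)$ have error $\epsilon\le1$. View the $\nu$ windows as one window of length $\nu T$ on a single ring, and define

$$\tilde f=\sqrt\nu\,f\circ J,\qquad \tilde g(z)=J^\top g(z/\sqrt\nu).$$

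This pair has error at most $\epsilon$, and $\tilde g$ is 1-Lipschitz. The encoder $\tilde f$ is local and equivariant, and it is a stack of $\nu$ maps that are each 1-Lipschitz. Its output dimension is $D=18m\nu T$, which equals $\|B\|_F^2$ for this window. Hence $\|\nabla h\|_F^2\le D$, and Lemma 4 applies. As in Appendix A, it gives $E=\sum_i\Pi_i\otimes E_i$ with zero antipodal blocks. Being a stack of contractions, $E$ also satisfies $\|E\|_F^2\le D$.

Let $\psi(\xi)=B^\top\tilde g(\mathbb Eh+EB\xi)$. By (3), $\psi$ is within $3\epsilon^{1/4}\sqrt D$ of $\xi$ in $L^2$. Also $\|\nabla\psi\,v\|\le\|EBv\|$ for all $v$, so $\operatorname{tr}\nabla\psi$ is at most the nuclear norm $\|EB\|_*$. Gaussian integration by parts gives

$$\|EB\|_*\ge\mathbb E\langle\xi,\psi(\xi)\rangle\ge(1-3\epsilon^{1/4})D.$$

Take $U_i$ to be a polar factor of $E_iC_i^\top$. Then

$$\|E-E^\circ\|_F^2=\|E\|_F^2-2\|EB\|_*+D\le6\epsilon^{1/4}D.$$

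The antipodal blocks of $E$ vanish, so (11) gives defect $O(\epsilon^{1/8})$ at size $\nu T$. If $\epsilon$ is below a suitable absolute constant $c'$, Lemmas 6 and 1 imply that the machine halts. This proves Theorem 2. ∎
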